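\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}{Remark}[section]
\newtheorem{Problem}{Problem}[section]

\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\rk}{rank}

\begin{document}

\title[The Gilbert-Varshamov rate in sparse random subsets]
{The Gilbert-Varshamov Rate Is Optimal in Sparse Random Subsets of Hamming Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fix $q$ and a relative distance $0<\delta<1-1/q$, and take a random subset of $\FF_q^n$ whose rate exceeds the Gilbert-Varshamov rate by $\eta>0$. We prove that if $\eta$ is below an explicit threshold, then with high probability the largest code in this subset has size $\Theta(n)$ times the Gilbert-Varshamov bound. For $q=2$ the threshold is halfway to the first linear programming bound. For small $\eta$ we determine the factor: it is $2\eta n\ln q+O(\ln n)$, after the usual parity correction for binary codes of even distance. The proofs rest on the minimum eigenvalue of the Gilbert graph. In the sum-rank metric with blocks of fixed size at least $2\times2$, we find the exact distance at which this behaviour stops. From that distance on, as long as the Gilbert-Varshamov rate is positive, linear codes exceed it over every finite field.
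\end{abstract}

\maketitle

\section{Introduction}

Throughout, $q$ is a fixed prime power. The Hamming weight $w(x)$ of $x\in\FF_q^n$ counts its nonzero coordinates. A set $C\subseteq\FF_q^n$ has rate $\frac1n\log_q|C|$, and it is a code of distance $d$ if $w(x-x')\geq d$ for all distinct $x,x'\in C$. We write $A_q(n,d)$ for the largest size of such a code and $V_q(n,r)$ for the number of vectors of weight at most $r$.

\begin{Proposition}[Gilbert-Varshamov Bound \cite{Gil,Var}]
$A_q(n,d)\geq\Gamma$, where
\[
\Gamma=\begin{cases}2^{n-1}/V_2(n-1,d-2)&\text{if $q=2$ and $d$ is even,}\\
q^n/V_q(n,d-1)&\text{otherwise.}\end{cases}
\]
\end{Proposition}

We call the first case the \emph{even binary case}. It uses $A_2(n,d)=A_2(n-1,d-1)$.

In the Hamming metric we always let $n\to\infty$ and $d/n\to\delta$, with $0<\delta<1-1/q$ fixed. Then $\Gamma=q^{(1-h_q(\delta))n+o(n)}$, where
\[h_q(x)=x\log_q(q-1)-x\log_qx-(1-x)\log_q(1-x).\]
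Jiang and Vardy \cite{JV} gained a factor of order $n$ over $\Gamma$ for binary codes; see \cite{VW} for larger alphabets and \cite{GZ,Sag,YZ} for linear codes. Algebraic geometry codes gain an exponential factor for square $q\geq49$ and suitable $\delta$ \cite{TVZ}. For $q=2$, a well-known conjecture says that the rate $1-h_2(\delta)$ cannot be exceeded.

\begin{Definition}[\cite{JV}]
The Gilbert graph $G_{q,n,d}$ has vertex set $\FF_q^n$, and joins $x$ to $x'$ when $0<w(x-x')<d$. Its independent sets are the codes of distance $d$.
\end{Definition}

Ye, Zhang, Li, Wang, Yan and Ma \cite{Ye} computed the spectrum of this graph and used it to look for codes in sparse induced subgraphs. Their \emph{spectral algorithm} starts with $U_0=\FF_q^n$. Given the subspace $U_t$, it takes a character of $U_t$ that attains the minimum eigenvalue of the induced graph, and lets $U_{t+1}$ be the corresponding hyperplane of $U_t$. It stops when no edge remains. If $D_t$ is the degree of the graph on $U_t$, then $A_q(n,d)\geq|U_t|/(D_t+1)$. They asked for the asymptotic form of this bound.

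We show that the same eigenvalue also gives a converse to the Gilbert-Varshamov bound. The usual probabilistic proof of the bound draws about $\Gamma$ random vectors and deletes one from each close pair. Suppose instead that we draw exponentially more vectors and expurgate in the best possible way. Let $P_\eta$ contain each vector independently with the same probability, chosen so that
\[\EE|P_\eta|=\Gamma q^{\eta n},\]
and let $A(P_\eta,d)$ be the largest size of a code of distance $d$ contained in $P_\eta$. Put
\[
\xi=\frac1q\Big(\sqrt{(q-1)(1-\delta)}-\sqrt\delta\Big)^2,\qquad
\varphi=2\sqrt{\frac{\delta(1-\delta)}{q-1}}+\frac{q-2}{q-1}\delta,
\]
\[
\tau=\begin{cases}
\frac12\big(h_2(\xi)+h_2(\delta)-1\big),&q=2,\\[3pt]
\max\Big\{\frac12\big(\min\{h_q(\xi),h_q(1)\}+h_q(\delta)-1\big),\ -\xi\log_q\big(1-\frac{q-2}{q-1}\delta\big)\Big\},&q\geq3,
\end{cases}
\]
and $\eta_0=\min\{\tau/2,\,-\frac{\delta}{12}\log_q\varphi\}$. Both $\tau$ and $\eta_0$ are positive.

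\begin{Theorem}\label{thm:main}
Fix $0<\eta<\tau$. With probability tending to $1$,
\[
2\min\{\eta,\eta_0\}-o(1)\ \leq\ \frac{A(P_\eta,d)}{\Gamma\,n\ln q}\ \leq\ o(1)+
\begin{cases}2\eta,&\eta\leq\tau/2,\\[2pt]
\dfrac{\tau^2}{2(\tau-\eta)},&\eta>\tau/2.\end{cases}
\]
If $\eta<\eta_0$, then with probability tending to $1$,
\begin{equation}\label{eq:sharp}
A(P_\eta,d)=\big(2\eta n\ln q+O(\ln n)\big)\,\Gamma .
\end{equation}
\end{Theorem}

Inside $P_\eta$, therefore, the Gilbert-Varshamov rate is optimal, and the factor of Jiang and Vardy has the right order. This holds even for those $q$ and $\delta$ for which the whole space contains exponentially larger codes. For $q=2$, the rate of $P_\eta$ may be anywhere strictly between $1-h_2(\delta)$ and the average of $1-h_2(\delta)$ with the first linear programming bound $h_2(\xi)$ of \cite{MRRW}. At $\delta=0.11$ this is roughly the interval from $0.500$ to $0.597$.

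An interval of densities on which the extremal exponent is constant was found for Sidon sets in random sets of integers by Kohayakawa, Lee, R\"odl and Samotij \cite{KLRS}. Like theirs, our upper bound uses the method of Kleitman and Winston \cite{KW}, which has been applied to counting codes in \cite{BTW,DMZ}. Alon and R\"odl \cite{AR} counted independent sets through eigenvalues, and Mubayi and Verstra\"ete \cite{MV} applied that count to random induced subgraphs. Given our eigenvalue estimate, such arguments yield the rate. We need a sharper count to obtain the order $n$ and the constant.

Formula \eqref{eq:sharp} is the analogue of Frieze's theorem \cite{Fri} on the independence number of the Erd\H os-R\'enyi graph. Its constant is twice the constant in the general lower bounds for graphs without triangles \cite{She} or with small codegrees \cite{CJMS}. The difficulty is that our edges are strongly dependent, and the Gilbert graph has many positive eigenvalues comparable to its degree. The main new step is Lemma \ref{lem:spread}, which bounds the overlap of two codes by listing the codewords in a random order.

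The sum-rank metric shows that the spectral condition matters. Fix $2\leq m\leq m'$. The weight of $(X_1,\dots,X_n)\in(\FF_q^{m\times m'})^n$ is $\sum_i\rk X_i$. Here $\Gamma$ denotes the size of the space divided by the size of a ball of radius $d-1$, and $P_\eta$ and the spectral algorithm are defined as before. Let $\rho_1$ be the mean rank of a uniform matrix. Let $\rho_0<\rho_1$ be the mean rank when $X$ has probability proportional to $q^{-(m-1)\rk X}$.

\begin{Theorem}\label{thm:sumrank}
In the sum-rank metric, let $d/n\to\rho\in(0,\rho_1)$.
\begin{enumerate}
\item[(a)] If $\rho<\rho_0$, then for each sufficiently small fixed $\eta>0$, \eqref{eq:sharp} holds with probability tending to $1$.
\item[(b)] If $\rho\geq\rho_0$, then for each fixed $\eta>0$ for which $P_\eta$ is defined, $A(P_\eta,d)\geq e^{\Omega(n)}\Gamma$ with probability tending to $1$. There are also $\FF_q$-linear codes of distance $d$ and size $e^{\Omega(n)}\Gamma$. For all but at most $m-1$ values of $\rho\in[\rho_0,\rho_1)$, the spectral algorithm returns such a code.
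\end{enumerate}
\end{Theorem}

For square blocks, $\rho_0=m/2+O(1)$ and $\rho_1=m-O(1)$. Versions of the sum-rank Gilbert-Varshamov bound were previously exceeded by algebraic geometry codes over large fields \cite{BC,BBGM}, and by concatenated codes for some parameters \cite{LCLC}. Part (b) holds over every field, including $\FF_2$. Its mechanism, a negative Fourier coefficient, is the one behind the dense packings of superballs of Elkies, Odlyzko and Rush \cite{EOR}.

In Section \ref{sec:2} we estimate the minimum eigenvalue, and find the asymptotic form of the bound of \cite{Ye} for a linear number of initial steps. Sections \ref{sec:3} and \ref{sec:4} prove the upper and lower bounds for general regular graphs. Section \ref{sec:5} treats additive weights and proves Theorem \ref{thm:sumrank}. Section \ref{sec:6} lists what remains open.

\section{The Minimum Eigenvalue of the Gilbert Graph}\label{sec:2}

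Let $G$ be a regular graph with $N$ vertices, at least one edge, adjacency matrix $A$ and minimum eigenvalue $\lambda_{\min}\leq-1$. Let $B(v)$ consist of $v$ and its neighbours, and write
\[V=|B(v)|,\qquad p=V/N.\]
The letter $\varepsilon$ denotes any number with $|\lambda_{\min}|/V\leq\varepsilon<1$. In particular $\varepsilon\geq1/V$. The independence number is denoted by $\alpha$.

\begin{Lemma}\label{lem:form}
Every real function $f$ on the vertices satisfies
\[f^T(A+I)f\geq p\Big(\sum_vf(v)\Big)^2-\varepsilon V\sum_vf(v)^2.\]
Hence every nonempty vertex set $U$ contains a vertex $u$ with $|B(u)\cap U|\geq p|U|-\varepsilon V$.
\end{Lemma}

\begin{proof}
The matrix $A+I$ has eigenvalue $V$ on the constants, and all its eigenvalues are at least $-\varepsilon V$. For the second claim, take $f=\mathbf 1_U$ and average over $U$.
\end{proof}

For the Gilbert graph, put $r=d-1$ and
\[\theta=\frac{\delta}{(q-1)(1-\delta)}<1,\qquad W=\theta^{-r}(1+(q-1)\theta)^n.\]
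Both $V=V_q(n,r)$ and $W$ are $q^{h_q(\delta)n+o(n)}$. We use two known facts.

First, the eigenvalues of $A+I$ on the nonconstant characters are the Krawtchouk values
\begin{equation}\label{eq:kraw}
\mu_j=K_r(j-1;n-1,q)=[z^r]\,(1+(q-1)z)^{n-j}(1-z)^{j-1},\qquad1\leq j\leq n,
\end{equation}
and $\mu_j$ belongs to $\binom nj(q-1)^j$ characters. This is proved in \cite[Section 2]{Ye} for prime $q$, and the same character sum applies to any finite field. Second, the polynomial $K_r(x;n-1,q)$ is positive at $x=0$ and its smallest zero is $\xi n+o(n)$ \cite{Lev,MRRW}.

\begin{Theorem}\label{thm:eig}
We have $\tau>0$. Outside the even binary case,
\[|\lambda_{\min}(G_{q,n,d})|\leq Vq^{-\tau n+o(n)}.\]
\end{Theorem}

\begin{proof}
For $q\geq3$ the second term defining $\tau$ is positive. For $q=2$, use $h_2(x)>4x(1-x)$ on $(0,1/2)$ together with $4\xi(1-\xi)+4\delta(1-\delta)=1$.

Suppose $\mu_j<0$. Then $j\geq\xi n-o(n)$. The trace of $(A+I)^2$ is $NV$, so $\binom nj(q-1)^j\mu_j^2\leq NV$. This gives
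\[(\mu_j/V)^2\leq q^{(1-h_q(\delta)-h_q(j/n))n+o(n)}.\]
If $q=2$, then $r$ is even and $K_r(x;n-1,2)=K_r(n-1-x;n-1,2)$. Thus also $j\leq(1-\xi)n+o(n)$, and $h_2(j/n)\geq h_2(\xi)-o(1)$.

If $q\geq3$, concavity gives $h_q(j/n)\geq\min\{h_q(\xi),h_q(1)\}-o(1)$. In addition, \eqref{eq:kraw} gives
\[|\mu_j|\leq\theta^{-r}(1+(q-1)\theta)^{n-j}(1+\theta)^j=W\Big(1-\frac{q-2}{q-1}\delta\Big)^j.\]

In all cases $|\mu_j|\leq Vq^{-\tau n+o(n)}$. Passing from $A+I$ to $A$ adds at most $1$ to this bound. That term is absorbed, because $\tau\leq h_q(\delta)=-\log_q(1-\delta)-\delta\log_q\theta$.
\end{proof}

This answers the question of \cite{Ye} for the initial steps of their algorithm. It also shows that no other choice of eigenvalues does asymptotically better during those steps.

\begin{Corollary}\label{cor:steps}
Fix $0<\tau'<\tau$. If $U\subseteq\FF_q^n$ has at least $q^{(1-\tau')n}$ elements and induces a subgraph of $G_{q,n,d}$ of maximum degree $D$, then $|U|/(D+1)\leq(1+o(1))\Gamma$. For the spectral algorithm,
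\[\frac{|U_t|}{D_t+1}=(1+o(1))\Gamma\qquad\text{uniformly for }1\leq t\leq\tau'n.\]
\end{Corollary}

\begin{proof}
Outside the even binary case, Lemma \ref{lem:form} gives $D+1\geq p|U|(1-\varepsilon N/|U|)$, and we may take $\varepsilon N/|U|=o(1)$. In the even binary case, apply the lemma to $G_{2,n-1,d-1}$, with $f(v)\leq2$ the number of vectors of $U$ that begin with $v$. Vectors whose first $n-1$ coordinates are within distance $d-2$ are within distance $d-1$, so the same conclusion follows.

The ratio $|U_t|/(D_t+1)$ does not decrease with $t$, and each step chooses a sparsest hyperplane \cite[Section 3]{Ye}; see also \eqref{eq:step} below. The ratio starts at $\Gamma$, except in the even binary case. There the even weight hyperplane has ratio $\Gamma$, so the first step reaches at least $\Gamma$.
\end{proof}

For the lower bound we also need balls to have small intersections.

\begin{Definition}
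The graph $G$ is \emph{$\gamma$-sparse} if every vertex $v$ satisfies
\[
|B(u)\cap B(v)|\leq\gamma V\ \text{ for all }u\notin B(v),\qquad
\sum_{u\in B(v)}|B(u)\cap B(v)|\leq\gamma V^2.
\]
\end{Definition}

The sum of $|B(u)\cap B(v)|$ over all $u$ is $V^2$, so a $\gamma$-sparse graph has $p\leq2\gamma$.

\begin{Lemma}\label{lem:sparse}
We have $\varphi<1$, and $G_{q,n,d}$ is $\gamma$-sparse with $\gamma=\varphi^{\delta n}q^{o(n)}$.
\end{Lemma}

\begin{proof}
Since $\varphi=(2\sqrt\theta+(q-2)\theta)/(1+(q-1)\theta)$ and $\theta<1$, we have $\theta\leq\varphi<1$. For any $u$,
\[|B(0)\cap B(u)|\leq\sum_x\theta^{(w(x)+w(x-u))/2-r}=W\varphi^{w(u)}.\]
If $w(u)>r$, this is at most $W\varphi^r$. If $w(u)\leq r$, then $\varphi^{w(u)}\leq\varphi^r\theta^{w(u)-r}$, so the sum over these $u$ is at most $W^2\varphi^r$.
\end{proof}

\section{Upper Bound}\label{sec:3}

In this section and the next, $G$ runs through a sequence of regular graphs indexed by $n$. The set $P$ contains each vertex independently with probability $\pi$, and $\Delta=\pi V$. We assume
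\begin{equation}\label{eq:standing}
\ln N=O(n),\qquad p\leq e^{-\Omega(n)},\qquad\Delta\geq e^{\Omega(n)}.
\end{equation}
Put $a_i=(1-p)^i$ and $L=\ln(1/\varepsilon)=O(n)$. Note that $a_i=(1+o(1))e^{-pi}$ whenever $pi=O(n)$.

Let $I_M$ be the number of independent sets of size $M$. The case $k=M$ of the next lemma is an approximate form of the birthday inequality studied by Perkins \cite{Per}.

\begin{Lemma}\label{lem:count}
For all integers $1\leq k\leq M$,
\[M!\,I_M\leq N^M\Big(1+\frac{2\varepsilon}{a_k}\Big)^M\prod_{i=0}^{M-1}a_{\min\{i,k\}}.\]
\end{Lemma}

\begin{proof}
We encode an independent set $C$ of size $M$ by the procedure of Kleitman and Winston. At first all vertices are available. Take the available vertex $u$ with the most available neighbours, breaking ties by a fixed order. If $u\notin C$, \emph{skip} it and make it unavailable. If $u\in C$, \emph{select} it and make all of $B(u)$ unavailable. Repeat until all of $C$ is selected.

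Let $N_i$ be the number of available vertices just after $i$ selections, with $N_0=N$. Let $s_i$ be the number of skips between that moment and the next selection. The sequence $(s_0,\dots,s_{M-1})$ determines $C$.

Lemma \ref{lem:form} gives $N_{i+1}\leq(1-p)(N_i-s_i)+\varepsilon pN$. Equivalently,
\[\frac{N_{i+1}-\varepsilon N}{a_{i+1}}\leq\frac{N_i-\varepsilon N}{a_i}-\frac{s_i}{a_i}.\]
Summing over $i<k$, we obtain
\[\sum_{i<k}\frac{s_i}{a_i}+\frac{N_k}{a_k}\leq N+\frac{\varepsilon N}{a_k}.\]
Moreover $\sum_{i\geq k}(s_i+1)\leq N_k$ and $\sum_{i<k}1/a_i\leq1/(pa_k)\leq\varepsilon N/a_k$. Therefore
\[\sum_{i=0}^{M-1}\frac{s_i+1}{a_{\min\{i,k\}}}\leq N\Big(1+\frac{2\varepsilon}{a_k}\Big)=:N'.\]
The unit cubes $\prod_i[s_i,s_i+1)$ that belong to different sets $C$ are disjoint. They lie in the simplex $\{z\geq0:\sum_iz_i/a_{\min\{i,k\}}\leq N'\}$, whose volume is $(N')^M\prod_ia_{\min\{i,k\}}/M!$.
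\end{proof}

\begin{Theorem}\label{thm:upper}
Assume \eqref{eq:standing} and $\ln\Delta<L$. With probability tending to $1$, $\alpha(G[P])\leq x/p$, where
\[
x=\begin{cases}2\ln\Delta,&\ln\Delta\leq L/2,\\[2pt]
\dfrac{L^2}{2(L-\ln\Delta)},&\ln\Delta>L/2.\end{cases}
\]
\end{Theorem}

\begin{proof}
Let $M=\lceil x/p\rceil$. In the first case take $k=M$. In the second case $x\geq L$, and we take $k=\lfloor L/p\rfloor$. In both cases $pk\leq L+p$, so $a_k\geq\varepsilon/2$ for large $n$. We also have
\[\frac pM\sum_{i<M}\min\{i,k\}=pk-\frac{pk(k+1)}{2M}\geq\ln\Delta-2p.\]
Indeed, the middle expression equals $p(M-1)/2$ in the first case, and is at least $L-L^2/(2x)-2p$ in the second.

By Lemma \ref{lem:count}, the expected number of independent $M$-sets in $P$ is
\[
\pi^MI_M\leq\Big(\frac{5e\pi N}{M}\cdot\frac{e^{2p}}{\Delta}\Big)^M
=\Big(\frac{5e^{1+2p}}{pM}\Big)^M.
\]
This tends to $0$, since $pM\geq\ln\Delta\to\infty$.
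\end{proof}

\section{Matching Lower Bound}\label{sec:4}

\begin{Theorem}\label{thm:lower}
Assume \eqref{eq:standing}. Suppose that $G$ is $\gamma$-sparse and
\[\ln\Delta\leq\min\Big\{\frac12\ln\frac1\varepsilon,\ \frac1{12}\ln\frac1\gamma\Big\}-\Omega(n).\]
Then $\alpha(G[P])=(2\ln\Delta+O(\ln n))/p$ with probability tending to $1$.
\end{Theorem}

We keep these hypotheses until the theorem is proved. Put
\[
M=\Big\lfloor\frac{2\ln\Delta-6\ln n}{p}\Big\rfloor,\qquad\zeta=n^{-6},\qquad Q=N^M\prod_{i=0}^{M-1}a_i.
\]
Then $M$ is exponentially large and $pM=O(n)$. Both $\varepsilon/a_M$ and $\sqrt\gamma\,e^{3pM}$ are exponentially small.

For a sequence of vertices $x_1,x_2,\dots$, let $A_i$ be the set of vertices outside $B(x_1)\cup\dots\cup B(x_i)$. Call $(x_1,\dots,x_M)$ \emph{typical} if
\[
x_{i+1}\in A_i\quad\text{and}\quad e^{-\zeta}Na_i\leq|A_i|\leq e^{\zeta}Na_i\qquad\text{for }0\leq i<M.
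\]
A typical sequence is an ordering of an independent set. We produce many of them by following the random greedy process. This type of analysis is standard (see Bennett and Bohman \cite{BB}), and we give it in the form we need.

\begin{Lemma}\label{lem:greedy}
For large $n$ there are at least $\frac12Qe^{-\zeta M}$ typical sequences.
\end{Lemma}

\begin{proof}
Choose each $x_{i+1}$ uniformly from $A_i$. Any one typical sequence has probability at most $e^{\zeta M}/Q$. So it suffices to show that the outcome is typical with probability $1-o(1)$.

Put $p_i(v)=|B(v)\cap A_i|/|A_i|$ and $f_i=n\sqrt\gamma\,e^{3pi}$. Then $f_M$ is exponentially small, and $p\sum_{j<i}f_j\leq f_i/3$. Call step $i$ \emph{good} if $|p_i(v)-p|\leq pf_i$ for all $v\in A_i$. Step $0$ is good. If all steps before $i$ are good, the identity $|A_{j+1}|=|A_j|(1-p_j(x_{j+1}))$ gives
\begin{equation}\label{eq:size}
\Big|\ln\frac{|A_i|}{Na_i}\Big|\leq2p\sum_{j<i}f_j\leq f_i\leq\zeta.
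\end{equation}
It remains to show that all steps up to $M$ are good with probability $1-o(1)$.

Fix a vertex $v$. Let $Y_i=p_{i+1}(v)-p_i(v)$ if steps $0,\dots,i$ are good and $v\in A_{i+1}$. Let $Y_i=0$ otherwise. Condition on $x_1,\dots,x_i$, and suppose that steps $0,\dots,i$ are good and $v\in A_i$. Write $x=x_{i+1}$. If $x\notin B(v)$, then
\[
Y_i=\frac{p_i(v)p_i(x)-c(x)}{1-p_i(x)},\qquad
c(x)=\frac{|B(v)\cap B(x)\cap A_i|}{|A_i|}=O(\gamma pe^{pi}),
\]
by the first sparseness condition and \eqref{eq:size}. Below, $\pm f_i$ stands for a quantity of absolute value at most $f_i$. The second sparseness condition gives
\begin{align*}
\EE\big[c(x)\mathbf 1_{x\notin B(v)}\big]
&=\frac1{|A_i|^2}\sum_{u\in B(v)\cap A_i}|(B(u)\cap A_i)\setminus B(v)|\\
&=p_i(v)\,p\,(1\pm f_i)+O(\gamma p^2e^{2pi}).
\end{align*}
Also
\[\EE\big[p_i(v)p_i(x)\mathbf 1_{x\notin B(v)}\big]=p_i(v)\,p\,(1\pm f_i)+O(p^3).\]
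Both expectations are $O(p^2)$. Hence $\EE|Y_i|=O(p^2)$, and the denominator $1-p_i(x)$ changes $\EE Y_i$ by only $O(p^3)$. Since $p\leq2\gamma$ and $\gamma e^{2pi}=o(f_i)$, we obtain
\[
|\EE Y_i|\leq\tfrac52p^2f_i,\qquad|Y_i|=O(\gamma pe^{pi}),\qquad\EE Y_i^2=O(\gamma p^3e^{pi}).
\]
For every other history $Y_i=0$, so these conditional bounds always hold.

Fix $i\leq M$. The conditional means of $Y_0,\dots,Y_{i-1}$ sum to at most $\frac56pf_i$ in absolute value. After subtracting them, we have a martingale with increments at most $b=O(\gamma pe^{pi})$ in absolute value and total conditional variance at most $s=O(\gamma p^2e^{pi})$. By Freedman's inequality \cite{Fre}, such a martingale deviates by $t$ with probability at most $2\exp(-t^2/(2s+2bt))$. For $t=pf_i/6$ this is
\[2\exp\big(-\Omega(f_i^2e^{-pi}/\gamma)\big)\leq2e^{-\Omega(n^2)}.\]
There are only $e^{O(n)}$ pairs $(v,i)$. So with probability $1-o(1)$ we have $|\sum_{j<i}Y_j|\leq pf_i$ for all of them. If $i$ were the first bad step, with witness $v\in A_i$, this sum would equal $p_i(v)-p$, a contradiction.
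\end{proof}

In the greedy process the number of choices falls from $N$ to about $Ne^{-pM}$. The constant $2$ requires us to charge every prescribed vertex only the average loss $e^{-pM/2}$. We can do so because Lemmas \ref{lem:count} and \ref{lem:greedy} nearly match. Many independent sets therefore have so many typical orderings that no large subset can come late in all of them.

\begin{Lemma}\label{lem:spread}
For large $n$ there is a nonempty family $\mathcal F$ of independent $M$-sets with the following property. If $C$ is uniform in $\mathcal F$ and $T$ is any set of $j\geq M/n^3$ vertices, then
\[\Pr(T\subseteq C)\leq e^{7\zeta M}\sigma^j,\qquad\text{where }\ \sigma=\frac MN(1-p)^{-M(1/2+1/n)}.\]
\end{Lemma}

\begin{proof}
Let $\mathcal F$ consist of the independent $M$-sets that have at least $e^{-3\zeta M}M!$ typical orderings. Lemma \ref{lem:count} with $k=M$ gives $M!\,I_M\leq Qe^{\zeta M}$. Hence the sets outside $\mathcal F$ account for at most $Qe^{-2\zeta M}$ typical sequences. Since $\zeta M\to\infty$, Lemma \ref{lem:greedy} implies
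\begin{equation}\label{eq:F}
M!\,|\mathcal F|\geq Qe^{-2\zeta M}.
\end{equation}

For a sequence of $M$ distinct vertices that contains $T$, put $J=\{i:x_{i+1}\in T\}\subseteq\{0,\dots,M-1\}$. Call the sequence \emph{balanced} if
\[\sum_{i\in J}i\leq jM(1/2+1/n).\]
Let $C\in\mathcal F$ contain $T$. In a uniform ordering of $C$, the set $J$ is a uniform $j$-subset of $\{0,\dots,M-1\}$. By Hoeffding's inequality for sampling without replacement \cite{Hoe}, the ordering is unbalanced with probability at most
\[e^{-2j/n^2}\leq e^{-2M/n^5}\leq\tfrac12e^{-3\zeta M}.\]
So $C$ has at least $e^{-4\zeta M}M!$ orderings that are both typical and balanced.

Now count all typical balanced sequences that contain $T$. There are at most $M^j$ ways to assign positions to the elements of $T$. Fill the other positions from left to right. For $i\notin J$, the vertices already placed in the first $i$ positions determine $A_i$, and typicality leaves at most $e^\zeta Na_i$ choices for $x_{i+1}$. For a balanced assignment, the number of completions is thus at most
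\[e^{\zeta M}\prod_{i\notin J}Na_i\leq e^{\zeta M}QN^{-j}(1-p)^{-jM(1/2+1/n)}.\]
It follows that
\[|\{C\in\mathcal F:T\subseteq C\}|\cdot e^{-4\zeta M}M!\leq e^{\zeta M}Q\sigma^j.\]
Dividing by \eqref{eq:F} proves the lemma.
\end{proof}

We finish as in Frieze's proof \cite{Fri}, by combining a second moment estimate with concentration.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The upper bound is Theorem \ref{thm:upper}. Since $pM=O(n)$ and $e^{pM/2}\leq\Delta/n^3$,
\[\frac\sigma\pi=O\Big(\frac{pM}{\Delta}e^{pM/2}\Big)=O(n^{-2}).\]
Let $X$ count the members of $\mathcal F$ contained in $P$, and let $C,C'$ be independent and uniform in $\mathcal F$. Apply Lemma \ref{lem:spread} to the $j$-subsets of $C'$, and use $\ln(1/\pi)=O(n)$. This gives
\begin{align*}
\frac{\EE X^2}{(\EE X)^2}=\EE\,\pi^{-|C\cap C'|}
&\leq\pi^{-M/n^3}+e^{7\zeta M}\sum_{j\geq M/n^3}\binom Mj\Big(\frac\sigma\pi\Big)^j\\
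&\leq\pi^{-M/n^3}+e^{7\zeta M}(1+\sigma/\pi)^M\leq e^{c_1M/n^2}
\end{align*}
for some constant $c_1$. By the Cauchy-Schwarz inequality, $\alpha=\alpha(G[P])$ satisfies $\Pr(\alpha\geq M)\geq e^{-c_1M/n^2}$.

Changing the membership of one vertex changes $\alpha$ by at most $1$, and the event $\alpha\geq s$ is certified by $s$ vertices. Talagrand's inequality \cite[Theorem 7.7.1]{AS} therefore gives
\[\Pr(\alpha\leq M-t\sqrt M)\Pr(\alpha\geq M)\leq e^{-t^2/4}\qquad(t>0).\]
Take $t=c_2\sqrt M/n$ with $c_2^2>4c_1$. With probability tending to $1$,
\[\alpha\geq M(1-c_2/n)=(2\ln\Delta-O(\ln n))/p.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Outside the even binary case, $1/p=\Gamma$ and $\Delta=q^{\eta n}$, so \eqref{eq:standing} holds. By Theorem \ref{thm:eig} we may take $L=\tau n\ln q-o(n)$. Theorem \ref{thm:upper} then gives the upper bound. For $\eta<\eta_0$, Lemma \ref{lem:sparse} and Theorem \ref{thm:lower} give \eqref{eq:sharp}. The lower bound for larger $\eta$ follows by coupling $P_\eta$ to contain $P_{\eta'}$, with $\eta'<\eta_0$ arbitrarily close to $\eta_0$.

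In the even binary case, let $\pi$ be the inclusion probability of $P_\eta$. Delete the last coordinate from all vectors of $P_\eta$ to get $P^+$, and from its even weight vectors only to get $P^-$. Each is a random subset of $\FF_2^{n-1}$ with independent memberships, and with inclusion probability between $\pi$ and $2\pi$. Moreover
\[A(P^-,d-1)\leq A(P_\eta,d)\leq A(P^+,d-1).\]
For $G_{2,n-1,d-1}$ we have $1/p=\Gamma$, and both sets have $\Delta=\Theta(2^{\eta n})$. The preceding argument applies to both.
\end{proof}

\begin{Remark}
The set $P_\eta$ retains a fraction $\Gamma q^{(\eta-1)n}$ of an optimal code on average. So the conclusion $A(P_\eta,d)\leq\Gamma q^{o(n)}$ implies $A_q(n,d)\leq q^{(1-\eta)n+o(n)}$. Having this conclusion for all $\eta<h_q(\delta)$ is equivalent to the optimality of the Gilbert-Varshamov rate in the whole space. For $q=2$ we have $\tau=(\frac12-o(1))h_2(\delta)$ as $\delta\to0$. Enlarging our range of $\eta$ by a constant factor there would improve the leading term of the redundancy in the Hamming bound.
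\end{Remark}

\section{Other Additive Weights}\label{sec:5}

Fix $b\geq1$ and a function $w:\FF_q^b\to\{0,1,2,\dots\}$ that vanishes exactly at $0$ and is invariant under nonzero scalars. Extend $w$ additively to $(\FF_q^b)^n$, and define codes, the Gilbert graph and the spectral algorithm with this weight. Put $r=d-1$ and $\Gamma=1/p$. Assume $d/n\to\rho$, where $\rho$ lies strictly between $0$ and the mean of $w$ on $\FF_q^b$.

Let $\psi$ be a nontrivial additive character of $\FF_q$. For $y\in\FF_q^b$ define the real polynomials
\[F_y(z)=\sum_{x\in\FF_q^b}z^{w(x)}\psi(\langle x,y\rangle),\qquad Z=F_0.\]
Let $\theta\in(0,1)$ now be the solution of $\theta Z'(\theta)/Z(\theta)=\rho$. The distribution $\nu(x)=\theta^{w(x)}/Z(\theta)$ has entropy $H=\ln Z(\theta)-\rho\ln\theta\in(0,b\ln q)$. By the usual count of types, $V=e^{Hn+o(n)}$.

Call $w$ \emph{aperiodic} if, for real $\omega$, the function $x\mapsto e^{i\omega w(x)}$ is a character of $\FF_q^b$ only when $e^{i\omega}=1$.

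\begin{Theorem}\label{thm:dich}\leavevmode
\begin{enumerate}
\item[(a)] Suppose that $w$ is aperiodic and $F_y(\theta)>0$ for all $y$. Then for each sufficiently small fixed $\eta>0$, \eqref{eq:sharp} holds with probability tending to $1$.
\item[(b)] Suppose that some $F_y$ is negative at $\theta$ or has a simple zero there. Then there are linear codes of distance $d$ and size $e^{\Omega(n)}\Gamma$. For each fixed $\eta>0$ for which $P_\eta$ is defined, $A(P_\eta,d)\geq e^{\Omega(n)}\Gamma$ with probability tending to $1$.
\item[(c)] Suppose that $F_y(\theta)=-aZ(\theta)$ for some $y$, with $a>0$. Then for large $n$, however ties are broken, the spectral algorithm returns a code of size at least
\[\Gamma\exp\Big(\frac{a^3n}{9(a+2\ln q)}\Big).\]
\end{enumerate}
\end{Theorem}

\begin{proof}
(a) By Theorem \ref{thm:lower}, it suffices to show that $\varepsilon$ and $\gamma$ can be taken exponentially small.

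Consider the character indexed by $(y_1,\dots,y_n)$. Let $j$ be the number of nonzero $y_i$, and put $\Phi=\prod_iF_{y_i}$. For any $0<\sigma<1$, the corresponding eigenvalue of $A+I$ is
\begin{equation}\label{eq:cauchy}
\mu=[z^r]\frac{\Phi(z)}{1-z}
=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\Phi(\sigma e^{i\omega})\,\sigma^{-r}e^{-ir\omega}}{1-\sigma e^{i\omega}}\,d\omega.
\end{equation}
(In this proof $\pi$ is the usual constant.) By aperiodicity and compactness, there is $c>0$ with $|F_y(\theta e^{i\omega})|\leq(1-c)Z(\theta)$ for all $y\neq0$ and all $\omega$. Taking $\sigma=\theta$ gives $|\mu|\leq(1-c)^jVe^{o(n)}$. It remains to find a constant $\kappa>0$ such that $\mu>0$ whenever $j\leq\kappa n$.

Choose a closed interval around $\theta$, inside $(0,1)$, on which every $F_y$ is positive. There are constants $c',c''>0$ such that, for $\sigma$ in this interval and $|\omega|\leq\pi$,
\[|Z(\sigma e^{i\omega})|\leq Z(\sigma)e^{-c'\omega^2},\qquad|F_y(\sigma e^{i\omega})|\leq F_y(\sigma)e^{c''\omega^2}.\]
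The first bound follows from aperiodicity. The second holds because $|F_y(\sigma e^{i\omega})|^2$ is smooth and even in $\omega$, and positive at $\omega=0$.

On this interval, $\sigma\Phi'(\sigma)/(n\Phi(\sigma))$ is within $O(\kappa)$ of the strictly increasing function $\sigma Z'(\sigma)/Z(\sigma)$. For small $\kappa$ and large $n$, we can therefore choose $\sigma$ with $\sigma\Phi'(\sigma)/\Phi(\sigma)=r$.

Divide the integrand of \eqref{eq:cauchy} by $\Phi(\sigma)\sigma^{-r}>0$. For small $\kappa$ the result is $O(e^{-c'n\omega^2/2})$. For $|\omega|\leq n^{-2/5}$, Taylor expansion shows that it equals $(1+o(1))e^{-s\omega^2}/(1-\sigma)$, with $s$ real and $s=O(n)$. This range contributes real part $\Omega(n^{-1/2})$, and the rest has absolute value at most $e^{-\Omega(n^{1/5})}$. These estimates are uniform over the characters with $j\leq\kappa n$, so $\mu>0$ for all of them.

For sparseness, put
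\[\beta=\max_{u\in\FF_q^b\setminus\{0\}}\ \sum_x\sqrt{\nu(x)\nu(x-u)}.\]
Since $\nu$ has a unique maximum, no nonzero translation preserves it, and so $\beta<1$. As in Lemma \ref{lem:sparse}, every $u\in(\FF_q^b)^n$ satisfies
\[|B(0)\cap B(u)|\leq Ve^{o(n)}\beta^{w(u)/w_{\max}},\]
where $w_{\max}$ is the largest weight of a block. This is at most $Ve^{-\Omega(n)}$ when $w(u)>r/2$. The number of other vectors $u$ is at most $\theta^{-r/2}Z(\theta)^n\leq Ve^{-\Omega(n)}$. Both sparseness conditions follow.

\smallskip
(b) Fix $0<s\leq\min\{1,\eta/2\}$. Let $U$ be the subspace in which each of the first $\lfloor sn\rfloor$ blocks is orthogonal to $y$, and put $p_U=|U\cap B(0)|/|U|$. The hyperplane $y^\perp$ has weight enumerator $(Z+(q-1)F_y)/q$. For each fixed $\sigma\in(0,1)$, the inequality $\mathbf 1_{w(x)\leq r}\leq\sigma^{w(x)-r}$ gives $p_U\leq p\,e^{(g(\sigma)-H)n+o(n)}$, where
\[g(\sigma)=\big(\ln Z(\sigma)-\rho\ln\sigma\big)+s\ln\Big(1+(q-1)\frac{F_y(\sigma)}{Z(\sigma)}\Big).\]
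At $\sigma=\theta$ the first term has value $H$ and derivative $0$. The second term is negative there, or vanishes with nonzero derivative. So $g(\sigma)<H$ for some $\sigma$, and $1/p_U\geq e^{\Omega(n)}\Gamma$.

Let $C$ be a maximal subspace of $U$ with $C\cap B(0)=\{0\}$. By maximality and scalar invariance, $U=C+(U\cap B(0))$. Hence $|C|\geq1/p_U$.

Next, $P_\eta\cap U$ has expected size $K\geq\Gamma q^{\eta n/2}$. By the inequalities of Chebyshev and Markov, with probability tending to $1$ it has at least $K/2$ vertices and at most $nK^2p_U$ edges. Tur\'an's theorem then gives an independent set of size $\Omega(\min\{K,1/(np_U)\})\geq e^{\Omega(n)}\Gamma$.

\smallskip
(c) Put $S_t=U_t\cap B(0)$, and let $\ell_t$ be the least mean value on $S_t$ of a character of $U_t$. The minimum eigenvalue at step $t$ is $\ell_t|S_t|-1$, so $\ell_t\leq0$ as long as an edge remains. Since $S_t$ is invariant under nonzero scalars,
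\begin{equation}\label{eq:step}
|S_{t+1}|=|S_t|\,\frac{1+(q-1)\ell_t}{q}.
\end{equation}
Define $g_t$ by $|U_t|/|S_t|=\Gamma e^{g_t}$. Then $g_0=0$ and $g_{t+1}\geq g_t-\ell_t\geq g_t$. At the last step $|S_t|=1$. So the output has size at least $\Gamma e^{g_t}$ for every $t$ that the algorithm reaches.

Let $X=(X_1,\dots,X_n)$ be uniform on $S_t$, and write $D(\cdot\|\cdot)$ for relative entropy. Since $w(X)\leq r$,
\[
\sum_iD(X_i\|\nu)\leq D(X\|\nu^{\otimes n})\leq n\ln Z(\theta)-r\ln\theta-\ln|S_t|=t\ln q+g_t+o(n).
\]
Suppose that $t\ln q+g_t\leq a^2n/9$. Then some $i$ has $D(X_i\|\nu)\leq a^2/8$. By Pinsker's inequality, the law of $X_i$ is within $a/2$ of $\nu$ in the $\ell^1$ norm. Therefore $\EE\psi(\langle X_i,y\rangle)\leq-a/2$. Thus $S_t\neq\{0\}$, the algorithm continues, and $g_{t+1}\geq g_t+a/2$.

At the first $t$ with $t\ln q+g_t>a^2n/9$, we consequently have $t\leq2g_t/a$. Hence $g_t(1+2\ln q/a)>a^2n/9$, as required.
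\end{proof}

For the rank weight, the polynomials $F_y$ factor. The following is a form of Delsarte's identity \cite{Del}; we include a proof.

\begin{Lemma}\label{lem:rank}
Let $Z_{m,m'}(z)=\sum_Xz^{\rk X}$, summed over $\FF_q^{m\times m'}$, with $Z_{0,m'}=1$. If $Y$ has rank $s$, then
\[F_Y(z)=Z_{m-s,m'-s}(q^sz)\prod_{i=0}^{s-1}(1-q^iz).\]
\end{Lemma}

\begin{proof}
After changes of basis, $\langle X,Y\rangle=X_{11}+\dots+X_{ss}$. Write $F^{m,m'}_s$ for $F_Y$. For $s\geq1$, split off the first row and column:
\[X=\begin{pmatrix}c&u\\v&X'\end{pmatrix}.\]
If $u$ is outside the row space of $X'$, or $v$ is outside its column space, then $\rk X$ does not depend on $c$. In that case $\sum_c\psi(c)z^{\rk X}=0$.

Otherwise write $u=\tilde uX'$ and $v=X'\tilde v$. The rank of $X$ is $\rk X'$ for $c=\tilde uX'\tilde v$, and $\rk X'+1$ for every other $c$. So
\[\sum_c\psi(c)z^{\rk X}=(1-z)z^{\rk X'}\psi(\tilde uX'\tilde v).\]
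The map $(u,v)\mapsto\tilde uX'\tilde v$ is a nondegenerate pairing of the row and column spaces. Summing the last factor over $u$ and $v$ therefore gives $q^{\rk X'}$. Thus $F^{m,m'}_s(z)=(1-z)F^{m-1,m'-1}_{s-1}(qz)$, and the lemma follows by induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sumrank}]
There are two matrices of rank one whose sum has rank one, so the rank weight is aperiodic. The parameter $\theta$ increases strictly with $\rho$, and $\rho=\rho_0$ corresponds to $\theta=q^{-(m-1)}$.

If $\theta<q^{-(m-1)}$, then every $F_Y(\theta)$ is positive by Lemma \ref{lem:rank}, and Theorem \ref{thm:dich}(a) applies.

Otherwise $q^{-s}\leq\theta<q^{-(s-1)}$ for some $1\leq s\leq m-1$. Take $Y$ of rank $s+1$. Then $F_Y$ has a simple zero at $\theta$ if $\theta=q^{-s}$, and $F_Y(\theta)<0$ if $\theta>q^{-s}$. Theorem \ref{thm:dich}(b) applies in both cases, and Theorem \ref{thm:dich}(c) applies in the second.
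\end{proof}

\begin{Remark}
The number of $m\times m$ matrices of rank $k$ is $q^{k(2m-k)}$ up to absolute constant factors. This gives $\rho_0=m/2+O(1)$ and $\rho_1=m-O(1)$. For binary $2\times2$ blocks, $Z(z)=1+9z+6z^2$, and $[\rho_0,\rho_1)=[15/14,21/16)$.
\end{Remark}

\section{Conclusions and Open Problems}\label{sec:6}

In the Hamming metric, once parity is accounted for, the minimum eigenvalue of the Gilbert graph is exponentially small compared with its degree. As a result, the best code in $P_\eta$ has exactly the Gilbert-Varshamov rate for $0<\eta<\tau$. This does not settle the conjecture for the whole binary space, and we have determined the leading constant only for $\eta\leq\eta_0$.

\begin{Problem}
Does \eqref{eq:sharp} hold for every $\eta<\tau$?
\end{Problem}

Our upper bound uses the independence of exponentially many vertices, which a random subspace does not have.

\begin{Problem}
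For small fixed $\eta>0$, does the best code of relative distance $\delta$ inside a random \emph{linear} code of rate $1-h_q(\delta)+\eta$ have rate $1-h_q(\delta)+o(1)$?
\end{Problem}

The spectral algorithm gains an exponential factor whenever some $F_y(\theta)$ is negative. In the Hamming metric, Corollary \ref{cor:steps} controls only its first $(\tau-o(1))n$ steps. The following part of the question of \cite{Ye} is therefore still open.

\begin{Problem}
In the Hamming metric, is the rate of the code returned by the spectral algorithm $1-h_q(\delta)+o(1)$?
\end{Problem}

\end{document}
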